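# A Dichotomy for Budget-Aware User Satisfaction Maximization Under General Service Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—A provider with a limited budget deploys backups in a Mobile Edge Computing (MEC) network to maximize the total increase in the logarithms of its users' service reliabilities. This objective is submodular for series chains, but need not be once standby servers are pooled. We determine for which service structures it is approximable, assuming that failures are independent, users may share components, and every backup fits on every cloudlet. Suppose that the working sets of each service are the spanning sets of a matroid, as for pooled standbys, erasure-coded storage and network connectivity. We prove that the objective is then submodular up to a factor $\Lambda\le\min\{2+\ln\frac1{1-r},\,8+\ln(1+d)\}$, where $r$ is the largest backup reliability and $d$ is the largest number of components in a service. This gives a randomized $\frac1{3\Lambda}$-approximation, up to an additive error, that violates neither the capacities nor the budget. Its running time is polynomial in the input size and in the reciprocals of the error and of the least initial reliability. Conversely, admitting any one non-matroidal structure makes the problem as hard as Densest $k$-Subgraph. The logarithm is also a boundary: for satisfaction $R^\alpha$ with $0<\alpha\le1$, admitting any structure that is not purely parallel has the same effect. Finally, consider matroidal services with unlimited copies of backups and no constraint but the budget. As the initial reliabilities tend to one, $\frac1r\ln\frac1{1-r}$ is exactly the threshold budget factor for a vanishing loss of satisfaction, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

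**Index Terms**—Mobile edge computing, user satisfaction, redundancy allocation, shared backups, matroids, weak submodularity, approximation algorithms, hardness of approximation

## 1 Introduction

Services at the network edge are assembled from Virtualized Network Functions (VNFs), servers and links, any of which can fail. Providers respond by deploying backups, and must decide which backups are worth their cost. Li et al. [1] proposed to measure a user's satisfaction by the logarithm of the reliability of the user's service. They maximize total satisfaction subject to cloudlet capacities and a budget.

In their model a service is a chain that works when each of its functions works. The logarithm turns a product into a sum, and the problem becomes a packing problem. Many services do not have this form. A standby server may cover several functions, data may be recoverable from many sets of fragments, and a network survives as long as it stays connected. The reliability of such a service does not factor, and its logarithm need not be submodular.

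Three questions follow. For which service structures can satisfaction still be approximately maximized? Is the logarithm a convenience or a necessity? How much extra budget does an efficient algorithm need to match the optimum?

The novelty of this paper is a classification that answers the first two questions, together with a sharp answer to the third for highly available services. Call a service *matroidal* if its working sets are the spanning sets of a matroid. Put

$$\kappa(r)=\frac1r\ln\frac1{1-r},\qquad \kappa(1)=\infty .$$

In the model of Section 3, which has independent failures and lets users share components, our contributions are as follows.

- **Approximate submodularity (Theorem 1).** For matroidal services, the joint gain of any set of backups is at most $1+\kappa(r)$ times the sum of their individual gains. This holds whatever the size of the services and whatever has already been deployed. A second bound, logarithmic in the service size, also covers $r=1$.
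- **A dichotomy (Theorems 2 and 3, Corollary 1).** Fix $r<1$ and a class of service structures. If all of them are matroidal, there is a constant-factor approximation, up to an additive error, with no constraint violated. Otherwise the problem is as hard as Densest $k$-Subgraph. We extend the classification to all power-law satisfaction functions with exponent at most one.
- **An exact budget threshold (Theorems 4 and 5).** Suppose that copies are unlimited, only the budget binds, and the services are matroidal with initial reliabilities at least $\lambda$. Spending $(1+\varepsilon)\kappa(r)$ times the budget recovers a $\lambda-\varepsilon$ fraction of the optimum, up to an additive error. With any factor below $\kappa(r)$, it is NP-hard to avoid a constant loss, however close $\lambda$ is to one.

Section 2 reviews related work, and Section 3 gives the model and the main inequality. Section 4 proves hardness. Sections 5 and 6 treat the problem without and with a budget violation, and Section 7 concludes.

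## 2 Related Work

Redundancy allocation for series systems is classical [2] and NP-hard [3]. For series chains on cloudlets, Li et al. [1] obtained ratio $(1-\epsilon)/2$ while exceeding the budget by up to the ratio of the largest to the smallest unit price. Kanizo et al. [4] studied standby servers that cover several functions. When the objective is submodular and there is no budget, Fairstein et al. [5] give ratio $1-1/e-\varepsilon$ under multiple knapsack constraints. We do not improve the constants for that case. Our concern is the range of structures for which any good ratio exists.

Submodularity of log-reliability is a negative correlation property of the components, conditioned on the service working. It holds for spanning trees, and underlies the algorithm of H. Li et al. [6] for maximizing the logarithm of their number. For connected subgraphs it is the subject of a conjecture of Grimmett and Winkler [7]; see Tang and Zhang [8] for complete graphs. For matroids it fails [9], even for the transversal matroids that describe pooled standbys [10]. Huh, Schröter and Wang [11] bound pairwise positive correlation by a factor of two. That bound allows an additive $\ln 2$ for each pair, which can dwarf the gains of the backups concerned. We know of no earlier bound on the joint gain that is proportional to the individual gains for general matroids. Approximation schemes for *evaluating* reliability, such as [12], [13], do not address this question.

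We use several existing ideas. Lemma 1 is a short consequence of the theorem of Brändén and Huh [14] on Lorentzian polynomials. Related uses of log-concavity appear in [12], [15], [16], and Dughmi, Roughgarden and Yan [17] exploited concavity under Poisson rounding for the expected rank of a matroid. Theorem 1 bounds the submodularity ratio of Das and Kempe [18]. Algorithm 1 adapts the Greedy+Max rule of Yaroslavtsev, Zhou and Avdiukhin [19]. Theorem 5 adapts the coverage reductions of Feige [20] and of Barman, Fawzi and Fermé [21]. Its ratio at budget factor one already appears in [21].

## 3 Preliminary

### 3.1 System Model

The network has a set $V$ of cloudlets. Cloudlet $v$ has residual capacity $C(v)$ and charges $\sigma_v>0$ per unit of resource.

Services use a set $E$ of *components*, such as VNFs, standby servers or links. Component $e$ is initially available with probability $p^0_e\in[0,1]$. The value zero describes a component that has not been deployed.

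There is a set $D$ of $n$ candidate backups. Backup $b$ protects component $e(b)$, has size $c_b>0$, and works with probability $r_b\in(0,1]$. Let $r=\max_b r_b$. A limit of $K$ backups per component is expressed by listing $K$ candidates. As in [1], sizes and reliabilities do not depend on the host, and $\max_b c_b\le\min_v C(v)$.

All failures are independent. After $S\subseteq D$ is deployed, component $e$ is available with probability

$$p_e(S)=1-(1-p_e^0)\prod_{b\in S:\,e(b)=e}(1-r_b).$$

We write $c(S)=\sum_{b\in S}c_b$.

### 3.2 Service Structures and Service Reliability

Each user $j\in U$ has a *structure*: a set $E_j\subseteq E$ and a nonempty family $\mathcal W_j$ of subsets of $E_j$ that is closed under supersets. The service works when the set of its available components belongs to $\mathcal W_j$. Structures are given by membership oracles. The sets $E_j$ may overlap, and an available component serves all users who depend on it.

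Let $R_j(p)$ be the probability that the service works under availability vector $p$, and write $R_j(S)=R_j(p(S))$. We are given a number $\lambda>0$ with $R_j(\emptyset)\ge\lambda$ for all $j$. Put

$$d=\max_j|E_j|,\qquad Q=\max_j\sum_{e\in E_j}(1-p_e^0)\le d .$$

A structure is *matroidal* if $\mathcal W_j$ is the family of spanning sets of a matroid. Examples include:

- chains, as in [1], and $k$-out-of-$m$ systems;
- pooled standbys, where each server can run one function at a time from its own list, and the service works when all functions can be matched to available servers;
- storage under a linear code, which works when the available symbols determine the data;
- networks that work when the available links connect all nodes.

A structure is *parallel* if each minimal working set has at most one element. Parallel structures are matroidal.

### 3.3 Utility Gain and Approximate Submodularity

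Fix a rational $\alpha\le1$. The satisfaction of a user with reliability $R$ is

$$s_\alpha(R)=\frac{R^\alpha-1}{\alpha}\quad(\alpha\neq0),\qquad s_0(R)=\ln R .$$

The metric of [1] is the case $\alpha=0$, up to scaling. The *utility gain* of $S$ is

$$g(S)=\sum_{j\in U}\bigl[s_\alpha(R_j(S))-s_\alpha(R_j(\emptyset))\bigr].$$

It is nonnegative and nondecreasing.

Let $\Gamma$ be a class of structures. We call $(\Gamma,\alpha)$ *tame* if either $\alpha\le0$ and every member of $\Gamma$ is matroidal, or every member of $\Gamma$ is parallel.

Consider one service, with reliability function $R$. For $z\ge0$, define $p[z]$ by $p[z]_e=1-(1-p_e)\exp(-z_e)$. A backup of reliability $t<1$ adds $-\ln(1-t)$ to one coordinate of $z$. When $R(p)>0$, put

$$\rho_e(p)=\frac{R(p\text{ with }p_e\text{ replaced by }1)-R(p)}{R(p)}\ \ge 0 .$$

Since $R$ is affine in $p_e$, two facts follow. The partial derivative of $\ln R(p[z])$ in $z_e$ is $\rho_e(p[z])$. Adding one backup of reliability $t$ to $e$ multiplies $R(p)$ by $1+t\rho_e(p)$.

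We use the following result [14, Theorems 3.10 and 2.30]. A nonempty set $J$ of nonnegative integer vectors with a common coordinate sum is *M-convex* if, whenever $\mu,\nu\in J$ and $\mu_i>\nu_i$, there is $k$ with $\mu_k<\nu_k$ and $\mu-\mathbf 1_i+\mathbf 1_k\in J$. For such a set, the polynomial $\sum_{\mu\in J}w^\mu/\mu!$ is log-concave on the positive orthant.

**Lemma 1.** *If the structure is matroidal and $R(p)>0$, then $z\mapsto\ln R(p[z])$ is concave on $z\ge0$.*

*Proof.* Number the components $1,\dots,m$. For $N\ge m$, let $J_N$ consist of the vectors $(\mu_0,\mu_1,\dots,\mu_m)$ of nonnegative integers with sum $N$ for which $\{e\ge1:\mu_e>0\}$ is spanning.

To check M-convexity, take $\mu,\nu\in J_N$ with $\mu_i>\nu_i$. If lowering $\mu_i$ by one leaves the support spanning, any $k$ with $\mu_k<\nu_k$ will do. Otherwise $i\ge1$, $\mu_i=1$, $\nu_i=0$, and the remaining support $A$ has corank one. The support of $\nu$ is spanning, so it contains some $k\geq1$ outside the closure of $A$. Then $k\ne i$, $\mu_k=0<\nu_k$, and $A\cup\{k\}$ is spanning.

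In the polynomial of $J_N$, set $w_0=N$ and $w_e=x_e$, and multiply by $N!/N^N$. This gives the log-concave function

$$\sum_{\substack{\mu\in\mathbb N^m,\ |\mu|\le N\\ \operatorname{supp}\mu\text{ spanning}}}\frac{N!}{(N-|\mu|)!\,N^{|\mu|}}\cdot\frac{x^\mu}{\mu!}.$$

The first factor is at most one and tends to one as $N\to\infty$. The limit of the sum is therefore $\exp(\sum_e x_e)\,R(\mathbf 0[x])$, because a Poisson variable of mean $x_e$ is positive with probability $1-\exp(-x_e)$.

Hence $\ln R(\mathbf 0[x])$ is concave for $x>0$. For $p\in(0,1)^m$ we have $p[z]=\mathbf 0[x+z]$, where $x_e=-\ln(1-p_e)$. The remaining cases follow by continuity in $p$. □

The tangent bound from Lemma 1 charges a backup an amount proportional to $\rho_e$, whereas its actual gain is $\ln(1+r_b\rho_e)$. The ratio of the two is unbounded. The next proof closes this gap by weakening each backup according to its importance before taking the tangent.

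**Theorem 1.** *Suppose that all structures belong to $\Gamma$ and that $(\Gamma,\alpha)$ is tame. Put $\Lambda=\min\{1+\kappa(r),\ 8+\ln(1+Q)\}$. Then for all $S,O\subseteq D$,*

$$g(S\cup O)-g(S)\le\Lambda\sum_{b\in O\setminus S}\bigl[g(S\cup\{b\})-g(S)\bigr].\tag{1}$$

*Proof.* It suffices to treat one user. We may assume that $O$ is disjoint from $S$ and protects only components of that user. Put $p=p(S)$ and $u_b=r_b\rho_{e(b)}(p)$, and let $R^+$ be the reliability after $O$ is added. In Steps 1 and 2 the structure is matroidal, and we prove

$$\ln\frac{R^+}{R(p)}\le\Lambda\sum_{b\in O}\ln(1+u_b).\tag{2}$$

*Step 1: the bound $1+\kappa(r)$, for $r<1$.* Weaken each $b\in O$ to reliability $r_b'=r_b/(1+u_b)$, and let $R'$ be the resulting reliability. As a function of any one $r_b$, the reliability is affine with nonnegative coefficients. Weakening $b$ therefore divides it by at most $1+u_b$, and

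$$\ln\frac{R^+}{R'}\le\sum_b\ln(1+u_b).$$

Now apply the tangent bound at $p$ from Lemma 1. Since $\kappa$ is increasing,

$$\ln\frac{R'}{R(p)}\le\sum_b\rho_{e(b)}(p)\ln\frac1{1-r_b'}\le\kappa(r)\sum_b\frac{u_b}{1+u_b}\le\kappa(r)\sum_b\ln(1+u_b).$$

Adding the two inequalities gives (2) with factor $1+\kappa(r)$. We also record that

$$\kappa(1-\exp(-T))=T+\frac{T}{\exp(T)-1}\le T+1\qquad(T>0).\tag{3}$$

*Step 2: the bound $8+\ln(1+Q)$.* Put $T=2+\ln(1+Q)$. Merge the backups of $O$ on component $e$ into one backup, of reliability $P_e\le\sum_{b:e(b)=e}r_b$. Truncate this to $P'_e=\min\{P_e,1-\exp(-T)\}$, and let $p'$ be the availability vector after the truncated backups are added to $p$. Step 1 and (3) give

$$\ln\frac{R(p')}{R(p)}\le(2+T)\sum_e\ln\bigl(1+P_e'\rho_e(p)\bigr)\le(2+T)\sum_b\ln(1+u_b).\tag{4}$$

Let $H=\{e:P_e>P_e'\}$ and $q_e=1-p'_e$. Then $\sum_{e\in H}q_e\le Q\exp(-T)<1/2$. Let $p''$ be $p'$ with every component of $H$ made perfectly available, so that $R^+\le R(p'')$. We claim that

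$$R(p'')-R(p')\le2R(p')\sum_{e\in H}\rho_e(p').\tag{5}$$

Condition on a state of the components outside $H$ in which the service works if all of $H$ is available. Other states contribute nothing to the left side. Let $\mathcal C$ be the family of minimal subsets of $H$ whose failure stops the service. The conditional failure probability is at most $\sum_{X\in\mathcal C}\prod_{e\in X}q_e$.

The event that the failed part of $H$ is exactly $X$ has probability at least $\frac12\prod_{e\in X}q_e$, and these events are disjoint. On each of them, restoring a single component of $H$ repairs the service. So the conditional failure probability is at most twice the sum, over $e\in H$, of the probability that the service fails and restoring $e$ repairs it. Averaging over the conditioning proves (5).

Write $p'=p[z]$, where $z_e=T$ for $e\in H$. The tangent bound at $p'$ from Lemma 1 gives

$$T\sum_{e\in H}\rho_e(p')\le\sum_e z_e\rho_e(p')\le\ln\frac{R(p')}{R(p)}.$$

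With (5), this yields $\ln(R^+/R(p'))\le\frac2T\ln(R(p')/R(p))$. Together with (4), we obtain (2) with factor $(1+2/T)(2+T)\le T+6=8+\ln(1+Q)$.

*Step 3: the satisfaction function.* If $h$ is concave and nondecreasing on $[0,\infty)$ with $h(0)=0$, then $h(\Lambda\sum_bt_b)\le\Lambda\sum_bh(t_b)$ for all $t_b\geq0$. For $\alpha\le0$, apply this to (2) with $h(t)=s_\alpha(R(p)\exp t)-s_\alpha(R(p))$.

For a parallel structure, the union bound gives $R^+-R(p)\le\sum_bR(p)u_b$. We then use $h(t)=s_\alpha(R(p)+t)-s_\alpha(R(p))$, which is concave for every $\alpha\le1$. In both cases (1) follows. □

By (3), $\Lambda\le\min\{2+\ln\frac1{1-r},\,8+\ln(1+d)\}$.

### 3.4 Problem Definition

A set $S\subseteq D$ is *feasible* if it can be placed on the cloudlets so that each load $\ell_v$ is at most $C(v)$ and $\sum_v\sigma_v\ell_v\le B$, where $B$ is the budget. The *user satisfaction problem for $(\Gamma,\alpha)$* asks for a feasible set of maximum gain, on instances whose structures are copies of members of $\Gamma$. We denote the optimum by $OPT$.

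For a given additive error $\eta>0$, an algorithm is *efficient* if it is randomized and runs in time polynomial in the input size, $1/\lambda$ and $1/\eta$. Its guarantees hold with high probability.

## 4 Hardness of the Problem

We first show that every non-matroidal structure contains the same obstruction on three components.

**Lemma 2.** *A non-matroidal structure has components $e_0,e_1,e_2$ with the following property. The states of all other components can be fixed so that the service works exactly when $e_0$ is available or both $e_1$ and $e_2$ are available.*

*Proof.* Let $\mathcal F$ be the family of complements of working sets, that is, the failures that the service tolerates. It is nonempty and closed under subsets. By matroid duality, it is not the family of independent sets of a matroid.

By the local form of the augmentation axiom [22, Theorem 39.1], there are $I,J\in\mathcal F$ with $I\setminus J=\{e_0\}$ and $J\setminus I=\{e_1,e_2\}$ such that neither $I\cup\{e_1\}$ nor $I\cup\{e_2\}$ is in $\mathcal F$. Make $I\cap J$ unavailable and everything outside $I\cup J$ available. The tolerated failures among the three remaining components are then $\{e_0\}$ and the subsets of $\{e_1,e_2\}$. □

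This pattern occurs when two primaries share a host $e_0$ that can fail, and each has a separate standby. It also occurs when a direct link is protected by a two-hop path.

*Densest $k$-Subgraph* asks for $k$ vertices of a graph that induce as many edges as possible. Manurangsi [23] proved that, under the Exponential Time Hypothesis (ETH), it has no polynomial-time approximation with ratio $n^{-1/(\log\log n)^c}$ on $n$-vertex graphs, for some constant $c$. For randomized algorithms we assume the randomized form of ETH.

**Theorem 2.** *Suppose that $(\Gamma,\alpha)$ is not tame, and fix a rational $r\in(0,1)$. An efficient algorithm with gain at least $\gamma(n)\,OPT-\eta$ yields a randomized polynomial-time $\gamma(n)/2$-approximation for Densest $k$-Subgraph. This holds even with one cloudlet, unit sizes, and all backups of reliability $r$.*

*Proof.* Take a graph with $n$ vertices and edge set $F\neq\emptyset$, and let $k\ge2$. Create one component and one candidate backup for each vertex. Use one cloudlet with price one and capacity $k$, and set $B=k$. The feasible sets are then the vertex sets $S$ with $|S|\le k$. Let $m(S)$ be the number of edges induced by $S$.

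Create one user for each edge. Two components $e_1,e_2$ of that user are the endpoints of the edge, and the others are private to the user.

*Case 1: $\Gamma$ contains a non-matroidal structure.* Use that structure, with $e_0,e_1,e_2$ as in Lemma 2. Give the vertex components initial availability $0$ and give $e_0$ availability $1/2$. Fix the other components as in the lemma.

A user has reliability $(1+r^2)/2$ if both endpoints are in $S$, and $1/2$ otherwise. Hence $g(S)=\Delta\,m(S)$ for a constant $\Delta>0$.

*Case 2: $\alpha>0$ and $\Gamma$ contains a non-parallel structure.* Choose $e_1,e_2$ in a minimal working set. Make the rest of that set available and everything outside it unavailable. The service now needs exactly $e_1$ and $e_2$.

Give the vertex components initial availability $\delta$, where $\delta^\alpha\le r^{2\alpha}/(4|F|)$ and $1/\delta$ is polynomially bounded. Each edge with both endpoints in $S$ gains the same amount $\Delta$, and

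$$\Delta\ge\frac{r^{2\alpha}-\delta^{2\alpha}}{\alpha}\ge\frac{r^{2\alpha}}{2\alpha}.$$

All other edges together gain at most $|F|\delta^\alpha/\alpha\le\Delta/2$.

If $(\Gamma,\alpha)$ is not tame, one of the two cases applies. In both, $1/\lambda$ is polynomially bounded and

$$\Delta\,m(S)\le g(S)\le\Delta\,(m(S)+1/2).$$

Run the algorithm with $\eta\le\Delta/2$ a suitable constant. It returns $S$ with $m(S)\ge\gamma m^*-1$, where $m^*$ is the optimum of Densest $k$-Subgraph. The better of $S$ and a single edge induces at least $\gamma m^*/2$ edges. □

## 5 Approximation Algorithm for the Problem Without Budget Violation

### 5.1 Reduction to a Bound on Total Size

Order the cloudlets $v_1,v_2,\dots$ by nondecreasing price. Let $W$ be the largest total load that can be bought within budget $B$ when load is divisible. It is obtained by filling the cloudlets in this order. Every feasible set has size at most $W$, and the following partial converse holds.

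**Lemma 3.** *If $c_b+2c(S)\le W$, then $S\cup\{b\}$ is feasible, and a placement can be found in polynomial time.*

*Proof.* We may assume $b\notin S$. Place $b$ on $v_1$. Place each member of $S$ in turn on the current cloudlet if it fits. Otherwise move to the next cloudlet, where it does fit.

Each move leaves behind less unused capacity than the size of the backup that caused it, and each backup causes at most one move. Hence the total capacity of the cloudlets left behind, plus the load on the current one, never exceeds $c_b+2c(S)\le W$. In particular, a next cloudlet exists whenever one is needed.

The loads are at most those obtained by filling the cloudlets in order up to total $W$. The cost is therefore at most $B$. □

### 5.2 Approximation Algorithm

The usual greedy analysis compares the last, overflowing backup with the same backup deployed alone. That comparison is unavailable here, because other backups may increase its value. We instead reserve room for the largest backup of an optimal solution and try to add it at every step.

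The algorithm uses estimates $\tilde g$ with $|\tilde g-g|\le\tau$, where $\tau=\eta/(2n+2)$.

**Algorithm 1.** User satisfaction without budget violation

```
Compute W, and record the empty set.
for each b* in D with size c(b*) ≤ W do
    W' ← W − c(b*);  D' ← {b in D : c(b) ≤ c(b*)};  S ← ∅
    while 2c(S) ≤ W' and S ≠ D' do
        record S ∪ {b*}
        choose b in D' \ S maximizing (g̃(S ∪ {b}) − g̃(S)) / c(b)
        S ← S ∪ {b};  record S
    end while
end for
return the recorded set of largest estimate, placed as in Lemma 3.
```

### 5.3 Algorithm Analysis

**Theorem 3.** *If $(\Gamma,\alpha)$ is tame, Algorithm 1 is efficient and returns a feasible set of gain at least $OPT/(3\Lambda)-\eta$.*

*If, in addition, $\Gamma$ is finite, then for every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(\frac1{3\Lambda}-\varepsilon)$-approximation. Its running time is polynomial in the input size alone, and $\Lambda$ is bounded by a constant depending only on $\Gamma$.*

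*Proof.* Each nonempty recorded set consists of a set $S$ with $2c(S)\le W-c_{b^*}$ and one backup of size at most $c_{b^*}$. It is feasible by Lemma 3. Let $A$ be the largest true gain of a recorded set.

Let $O$ be an optimal set, which we may assume is nonempty. Consider the pass in which $b^*$ is a largest member of $O$, and put $O'=O\setminus\{b^*\}$. Then $O\subseteq D'$ and $c(O')\le W'$. If $O'$ is empty, or if the loop ends with $S=D'$, then $A\ge OPT$. So assume that $W'>0$ and that the loop ends with $c(S)>W'/2$.

Consider any iteration, and write $\Delta_b=g(S\cup\{b\})-g(S)$. Since $S\cup\{b^*\}$ is recorded, Theorem 1 gives

$$OPT-g(S)\le\Lambda\Bigl(A-g(S)+\sum_{b\in O'\setminus S}\Delta_b\Bigr).$$

As $\Lambda\ge1$ and $g(S)\ge0$, the sum on the right is at least $OPT/\Lambda-A$. The corresponding sum of estimated gains is therefore at least

$$\theta=OPT/\Lambda-A-2n\tau .$$

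If $\theta\le0$, then $A\ge OPT/\Lambda-2n\tau$. Otherwise some member of $O'\setminus S$ has estimated gain per unit size at least $\theta/W'$. The chosen backup $b$ then has true gain at least $c_b\theta/W'-2\tau$. Summing over the iterations gives $A\ge\theta/2-2n\tau$.

In either case $A\ge OPT/(3\Lambda)-2n\tau$. Selecting by estimates loses at most another $2\tau$, which proves the guarantee.

The algorithm needs $O(n^3)$ estimates. We estimate each $R_j(S)$ by sampling component states, and clip the result to $[\lambda,1]$. On this interval $s_\alpha$ is $\lambda^{\alpha-1}$-Lipschitz. By Hoeffding's inequality, polynomially many samples make all estimates accurate with high probability.

If $\Gamma$ is finite, then $d$ and hence $\Lambda$ are bounded, and each $R_j(S)$ can be computed exactly. These values are rationals of polynomial length, and $s_\alpha'\ge1$ on $(0,1]$. So $OPT$ is either zero or at least $2^{-\mathrm{poly}}$. Evaluating $g$ to polynomially many bits then makes $\eta\le\varepsilon\,OPT$ whenever $OPT>0$. □

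Theorems 2 and 3 give the classification.

**Corollary 1.** *Assume randomized ETH, and fix a class $\Gamma$, a rational $\alpha\le1$, and a rational bound $r\in(0,1)$ on backup reliabilities. The user satisfaction problem has an efficient constant-factor approximation, up to the additive error $\eta$, if and only if $(\Gamma,\alpha)$ is tame.*

*Without a bound on backup reliabilities, tame pairs admit ratio $\Omega(1/\log(2+d))$, up to the same error. All other pairs do not admit ratio $n^{-1/(\log\log n)^c}$, for some constant $c$.*

For example, take a single user whose service is the connectivity of a network, and let $D$ be a list of candidate links with reliabilities at most a fixed $r<1$. Theorem 3 approximates the largest affordable increase in the logarithm of all-terminal reliability within a constant factor, up to $\eta$. No correlation conjecture is needed.

## 6 Approximation Algorithm for the Problem With Budget Violation

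In this section $\alpha=0$, all structures are matroidal, and $r<1$. Each $b\in D$ is now a *type* that may be deployed any number of times, at cost $c_b$ per copy. The budget is the only constraint, and $OPT$ is the best gain at cost at most $B$. We abbreviate $\kappa=\kappa(r)\geq1$ and use the elementary inequalities

$$R'-R\le\ln\frac{R'}R\le\frac{R'-R}{R}\qquad(0<R\le R'\le1).\tag{6}$$

### 6.1 Concave Relaxation

Put $a_b=-\ln(1-r_b)$. For a multiset $S$, let $z(S)_e$ be the sum of $a_b$ over its copies that protect $e$. Then $g(S)=G(z(S))$, where

$$G(z)=\sum_j\ln\frac{R_j(p^0[z])}{R_j(p^0)}$$

is concave by Lemma 1.

Fix $\varepsilon\in(0,1)$. Call a type *cheap* if $c_b\le\varepsilon^3B/2$. For a component $e$, let $\pi_e$ be the least value of $c_b/a_b$ among cheap types protecting $e$, attained by type $b_e$. Components with no cheap type have $w_e=0$ below and are left out of the sums.

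For a multiset $L$ of non-cheap types with $B'=B-c(L)\ge0$, define

$$G_L^*=\max\Bigl\{G(z(L)+w):\ w\ge0,\ \sum_e\pi_ew_e\le B'\Bigr\}.\tag{7}$$

This program can be solved efficiently to any additive accuracy. Capping each $w_e$ at $\ell$ loses at most $|U||E|\exp(-\ell)/\lambda$, so we may work in a region of polynomial diameter. The partial derivatives of $G$ are sums of the quantities $\rho_e$. They lie in $[0,|U|/\lambda]$ and can be estimated by sampling. Projected gradient ascent [24] with sufficiently accurate gradients therefore applies.

### 6.2 Approximation Algorithm

**Algorithm 2.** User satisfaction with budget violation

```
Record the empty multiset.
for each multiset L of non-cheap types with c(L) ≤ B do
    find w feasible for (7), with value within η/4 of the optimum
    repeat polynomially many times
        for each e independently, draw a Poisson number of copies
            of type b_e, with mean w_e / r_{b_e}; call the multiset N
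        if c(N) ≤ κ(B − c(L)) + εκB then record L + N
    end repeat
end for
return the recorded multiset of largest gain, estimated to within η/4.
```

### 6.3 Algorithm Analysis

**Theorem 4.** *In the setting of this section, for every fixed $\varepsilon\in(0,1)$, Algorithm 2 is efficient. It returns a multiset of cost at most $(1+\varepsilon)\kappa(r)B$ and gain at least $(\lambda-\varepsilon)\,OPT-\eta$.*

*Proof.* Each $L$ has at most $2/\varepsilon^3$ members, so there are polynomially many choices. The cost bound follows from the recording rule and $\kappa\ge1$.

For the gain, assume $\lambda>\varepsilon$, and let $L$ be the non-cheap part of an optimal solution. The cheap part gives a feasible point of (7), so $G_L^*\ge OPT$. If $B'=0$, then $L$ is optimal and is recorded. Assume therefore that $B'>0$.

The number of *working* copies that $N$ places on $e$ is Poisson with mean $w_e$, independently for each $e$. Hence

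$$\mathbb E\,R_j(L+N)=R_j\bigl(p^0[z(L)+w]\bigr).$$

Applying both sides of (6) gives

$$\mathbb E\,g(L+N)\ge\sum_j\bigl[R_j(p^0[z(L)+w])-R_j(p^0)\bigr]\ge\lambda\,(G_L^*-\eta/4).\tag{8}$$

It remains to bound the gain lost by rejecting samples. Put $Y=c(N)$. Then

$$\mathbb EY=\sum_e\pi_ew_e\,\kappa(r_{b_e})\le\kappa B',\qquad \operatorname{Var}Y\le\tfrac12\varepsilon^3B\cdot\kappa B'.$$

On rejection we have $Y>B'$, and $(B'/Y)\,z(N)$ is feasible for (7). Concavity and $G\ge0$ then give $g(L+N)\le(Y/B')\,G_L^*$.

On rejection we also have $Y-\mathbb EY>\varepsilon\kappa B\ge\varepsilon\,\mathbb EY$, so

$$Y\le\frac2\varepsilon(Y-\mathbb EY)\le\frac{2(Y-\mathbb EY)^2}{\varepsilon^2\kappa B}.$$

It follows that $\mathbb E[Y\,\mathbf 1_{\rm reject}]\le\varepsilon B'$. Rejected samples thus contribute at most $\varepsilon G_L^*$ to (8).

Counting a rejected sample as zero, the expected gain of a trial is at least $(\lambda-\varepsilon)OPT-\eta/4$. Every gain is at most $|U|/\lambda$, so a trial comes within $\eta/4$ of its expectation with probability at least $\eta\lambda/(4|U|)$. Polynomially many trials suffice, and the final selection loses at most $\eta/2$. □

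We now show that the factor $\kappa(r)$ cannot be lowered. We use the following form of Label Cover [21, Proposition 3.2].

An instance consists of a regular $h$-uniform hypergraph $(X,F)$, alphabets $\Sigma_1$ and $\Sigma_2$, and maps $\psi_{f,v}:\Sigma_1\to\Sigma_2$ for $v\in f\in F$. A labeling of $X$ *strongly* satisfies $f$ if the labels of all its vertices have the same image. It *weakly* satisfies $f$ if the labels of two distinct vertices do. For every $h\ge2$ and $\xi>0$, there is a constant-size $\Sigma_2$ for which it is NP-hard to distinguish two cases:

- some labeling strongly satisfies every hyperedge;
- no labeling weakly satisfies more than a $\xi$ fraction of the hyperedges.

**Theorem 5.** *Fix a rational $r\in(0,1)$ and constants $\beta\in[1,\kappa(r))$, $\lambda\in(0,1)$ and $\varepsilon>0$. It is NP-hard to find a multiset of cost at most $\beta B$ and gain at least*

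$$\Bigl(\frac{1-\exp(-r\beta)}{r}+\varepsilon\Bigr)OPT.$$

*This holds even for parallel structures with initial reliabilities at least $\lambda$, and even if a sufficiently small constant additive error is allowed.*

*Proof.* For each $(v,l)\in X\times\Sigma_1$, create a component of initial availability zero. Give it one backup type, of cost one and reliability $r$. Put $B=|X|$.

For each hyperedge $f=(v_1,\dots,v_h)$ and each function $\omega:\Sigma_2\to\{1,\dots,h\}$, create a user. This user has a parallel structure. Its components are a private one of availability $1-\delta$, and all $(v_i,l)$ with $\omega(\psi_{f,v_i}(l))=i$. Here $\delta\le1-\lambda$ is a small constant.

Put $q=1-r$. A user protected by $m$ copies has reliability $1-\delta q^m$. By (6), its gain lies between $\delta(1-q^m)$ and $\delta(1-q^m)/(1-\delta)$.

If a labeling strongly satisfies every hyperedge, buy one copy for the label of each vertex. Every user then has $m=1$, so $OPT\ge\delta r|U|$.

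In the other case, take any multiset of at most $\beta B$ copies. Let $n_f$ be the number of copies bought at vertices of $f$. By regularity, the average of $n_f$ is at most $h\beta$. For a constant $M$, discard two kinds of hyperedges.

- Discard those with $n_f>M$. They form at most an $h\beta/M$ fraction.
- Among the rest, discard those in which two distinct vertices have bought labels with the same image. Choosing a random bought label at each vertex weakly satisfies such a hyperedge with probability at least $1/M^2$. They therefore form at most a $\xi M^2$ fraction.

In a remaining hyperedge, the copies whose labels map to a given symbol $t\in\Sigma_2$ all lie at one vertex. Let $n_t$ be their number. For uniformly random $\omega$, independence across symbols and Jensen's inequality give

$$\mathbb E_\omega\,q^m=\prod_t\Bigl(1-\frac1h+\frac{q^{n_t}}h\Bigr)\ge\prod_t\Bigl(1-\frac rh\Bigr)^{n_t}=\Bigl(1-\frac rh\Bigr)^{n_f}.$$

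The function $x\mapsto1-(1-r/h)^x$ is concave and increasing. So the average of $1-q^m$ over all users is at most

$$1-\Bigl(1-\frac rh\Bigr)^{h\beta}+\frac{h\beta}M+\xi M^2 .$$

Choose $h$ large, then $M$ large, and then $\xi$ and $\delta$ small. The total gain is then at most $\delta|U|\,(1-\exp(-r\beta)+r\varepsilon/2)$.

In the first case, a solution with the stated guarantee exceeds this bound by at least $\delta r\varepsilon/2$. Evaluating its gain therefore distinguishes the two cases, even with a smaller additive error. □

We have $(1-\exp(-r\beta))/r<1$ exactly when $\beta<\kappa(r)$. Theorems 4 and 5 thus identify $\kappa(r)$ as the threshold for a vanishing loss as $\lambda\to1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For backups of reliability $0.9$, the threshold is about $2.56$.

With $\beta=1$, the same reduction applies to the problem of Section 5, since its first case uses each type at most once. The constant factor in Theorem 3 therefore cannot be replaced by an approximation scheme in general, under the same assumption.

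## 7 Conclusion

We classified budget-aware user satisfaction maximization by service structure and satisfaction function, for independent failures and shared components. Under logarithmic satisfaction and randomized ETH, the approximable structures are exactly the matroidal ones. Their utility gain may fail to be submodular, but only by a bounded factor when backup reliabilities are bounded away from one. For highly available matroidal services with unlimited copies and only a budget constraint, we also found the exact budget factor needed to approach the optimum.

We did not optimize the constant in Theorem 3. We also leave open whether Theorem 1 holds with an absolute constant when both the service size and $1/(1-r)$ are unbounded. In that regime our approximation ratio is only inverse logarithmic.
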